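# ON THE LIMITS OF THE LEBESGUE TYPE INEQUALITIES FOR SPIKES AND SINES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Donoho, Elad and Temlyakov compared the Pure and Orthogonal Greedy Algorithms with best $m$-term approximation for dictionaries of coherence $M$, with $m$ at most of order $1/M$. We show that this order cannot be exceeded for the dictionary of spikes and sines in $\mathbb C^N$, where $1/M=\sqrt N$. The results hold for every large $N$, prime or not. For $C\sqrt N\le m\le N$ we construct a sum of $m$ sines on which both algorithms select only spikes for $\min\{N,\sqrt N\exp(cm^2/N)\}$ steps. We also construct sparse elements that have small inner products with the whole dictionary. As a consequence, for $\sqrt N\le m\le N^{1/2+\beta}$, with an absolute $\beta>0$, both algorithms can spend $cm(m/\sqrt N)^{1/9}$ steps on a nearly $m$-sparse element and remove only a small part of its norm.

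## 1. INTRODUCTION

The logarithm in Lebesgue's inequality for Fourier sums cannot be removed, because the norms of the partial sum operators do grow like $\ln n$. That inequality therefore describes the trigonometric system itself. In this paper we ask whether the restrictions in the Lebesgue type inequalities for greedy algorithms are likewise forced by the standard example of an incoherent dictionary.

Let $\mathcal D$ be a finite dictionary, that is, a spanning set of unit vectors in a Hilbert space. Denote by $\Sigma_m$ the set of linear combinations of at most $m$ elements of $\mathcal D$, and put
$$\sigma_m(f):=\inf_{s\in\Sigma_m}\|f-s\|,\qquad d(f):=\max_{g\in\mathcal D}|\langle f,g\rangle|,\qquad M:=\max_{g\ne h;\ g,h\in\mathcal D}|\langle g,h\rangle|.$$

**Pure Greedy Algorithm (PGA).** Start from $f_0:=f$. At step $n$ select $g_n\in\mathcal D$ with $|\langle f_{n-1},g_n\rangle|=d(f_{n-1})$ and set $f_n:=f_{n-1}-\langle f_{n-1},g_n\rangle g_n$.

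**Orthogonal Greedy Algorithm (OGA).** Start from $f^o_0:=f$. At step $n$ select $g_n\in\mathcal D$ with $|\langle f^o_{n-1},g_n\rangle|=d(f^o_{n-1})$ and let $f^o_n$ be the component of $f$ orthogonal to $g_1,\dots,g_n$.

All our results hold however ties are resolved.

Donoho, Elad and Temlyakov [DET] proved three kinds of estimates. The first is additive:
$$\|f_m\|^2\le 2\|f\|\big(\sigma_m(f)+5Mm\|f\|\big),\qquad m\le 1/(2M),\tag{1.1}$$
with a similar inequality for the OGA. The second is multiplicative:
$$\|f^o_{[m\log m]}\|\le 24\sigma_m(f),\qquad m\le 0.05M^{-2/3}.\tag{1.2}$$
The third concerns rates. A dictionary is *$\lambda$-quasiorthogonal with depth $D$* if any $n\le D$ of its elements lie in the span of at most $\lambda n$ elements $\varphi_j\in\mathcal D$ such that $\max_j|\langle s,\varphi_j\rangle|\ge(\lambda n)^{-1/2}\|s\|$ for all $s$ in that span. By [DET] one can take $\lambda=1+4\delta$ and $D=\delta/M$ for $0<\delta\le1/7$. For $0<r<1/(2\lambda)$ this gives
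$$\sigma_k(f)\le k^{-r}\ \ (k\ge1)\quad\Longrightarrow\quad \|f_n\|,\ \|f^o_n\|\le C(r,\lambda)n^{-r}\ \ (n\le D/2).\tag{1.3}$$

The inequality (1.2) was improved by Temlyakov and Zheltov [TZ] and then by Livshitz [L], who obtained $\|f^o_{2m}\|\le3\sigma_m(f)$ for $m\le1/(20M)$ in real spaces. With other constants this also follows from Zhang's theorem [Z]; see [FR, Section 6.4] for complex scalars. All these estimates stop at $m\asymp1/M$. A specially built dictionary in [TZ] shows that the OGA can miss the whole support of an element of $\Sigma_m$ when $m=(1+1/M)/2$.

We consider the dictionary of *spikes and sines* (see [DH]). Write $\mathbf e(t):=e^{2\pi it}$ and
$$\mathcal D_N:=\{\delta_j\}_{j\in\mathbb Z_N}\cup\{N^{-1/2}\mathbf e(kx/N)\}_{k\in\mathbb Z_N}\subset\ell_2(\mathbb Z_N),\qquad M=N^{-1/2}.$$
Here $d(f)=\max(\|f\|_\infty,\|\hat f\|_\infty)$, where $\hat f$ is the unitary Fourier transform. From now on $\mathcal D=\mathcal D_N$ with $N\ge2$, and $c,C$ denote positive absolute constants.

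The familiar obstructions for $\mathcal D_N$ concern recovery of coefficients. For square $N$ the Dirac comb has two representations with $\sqrt N$ terms. For general $N$, Bandeira, Lewis and Mixon [BLM] used a discrete Gaussian to show that stable $\ell_1$ recovery requires $m=O(\sqrt N)$. Neither fact bounds an approximation error from below, since an algorithm is free to use any representation. Moreover, for prime $N$ any $N$ elements of $\mathcal D_N$ are linearly independent (see [Ta]), so sparse representations are unique far beyond $\sqrt N$.

We begin with multiplicative inequalities. When $N$ has suitable divisors, an elementary example is available.

**Remark 1.** Let $N=ab$ with integers $a<b$, and let $f(x)=\varepsilon^{\,x\bmod b}$. Then $f$ is a sum of $b$ sines. Every nonzero restriction $h$ of $f$ to a subset satisfies $\|\hat h\|_\infty\le aN^{-1/2}(1-\varepsilon)^{-1}\|h\|_\infty<\|h\|_\infty$ if $\varepsilon>0$ is small. Hence both algorithms select all $N$ spikes.

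Our first theorem makes no arithmetic assumption.

**Theorem 1.** *There are absolute constants $C_1,c_1>0$ with the following property. Let $C_1\sqrt N\le m\le N$. Then there is a linear combination $f$ of at most $m$ sines, with no zeros on $\mathbb Z_N$, for which the PGA and the OGA select a spike at every step*
$$n\le\min\{N,\ \sqrt N\exp(c_1m^2/N)\}.$$

**Corollary 1.** *There is an absolute constant $C$ such that, whenever $2\sqrt N\le n<N$ and $C\sqrt{N\ln(n/\sqrt N)}\le m\le N$, some $f$ has $\sigma_m(f)=0$ and $f^o_n=f_n\ne0$.*

In this range $\|f^o_n\|\le B\sigma_m(f)$ fails for every $B$, even one depending on $m$ and $N$. For large $N$ it fails

- with $n=Am$, for a fixed integer $A\ge2$, at some $m\asymp\sqrt{N\ln A}$;
- with $n=[m\log m]$, as in (1.2), at some $m\asymp\sqrt{N\ln\ln N}$;
- with $n=N-1$ at some $m\asymp\sqrt{N\ln N}$.

The OGA recovers every element of $\Sigma_m$ in $m$ steps when $m<\sqrt N/3$ (see [Tr]), and it never needs more than $N$ steps. So the worst-case number of steps passes from $m$ to its largest possible value between $m=\sqrt N/3$ and $m=C\sqrt{N\ln N}$.

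The residuals in these examples quickly become small, so the examples do not limit (1.1) or (1.3). For that we need sparse elements that look dense in both bases. Given $\beta>0$, put
$$L(m,N):=\begin{cases}m\,(m/\sqrt N)^{1/9},&\sqrt N\le m\le N^{1/2+\beta},\\[2pt] \min\{mN^{\beta/10},\ N/\ln N\},&N^{1/2+\beta}<m\le N.\end{cases}$$

**Theorem 2.** *There are absolute constants $\beta\in(0,1/4]$ and $c_2>0$ such that for $\sqrt N\le m\le N$ some $s\in\Sigma_m$ satisfies*
$$d(s)=1,\qquad\|s\|^2\ge c_2L(m,N).$$

In particular, some combination of at most $N^{1-\beta/10}$ spikes and sines has norm one and all its $2N$ inner products with the dictionary bounded by $C\sqrt{(\ln N)/N}$.

**Theorem 3.** *Let $\sqrt N\le m\le N$, $0<\varepsilon<1$ and $1\le n\le10^{-4}c_2\varepsilon^2L(m,N)$. Then there is $f\ne0$ with*
$$\sigma_m(f)\le\varepsilon\|f\|,\qquad\|f_n\|=\|f^o_n\|\ge(1-\varepsilon)\|f\|.$$
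*For the PGA there is also a nonzero $f\in\Sigma_m$ with $\|f_n\|\ge(1-\varepsilon)\|f\|$.*

The next two corollaries show that the ranges in (1.1) and (1.3) have the right order for $\mathcal D_N$.

**Corollary 2.** *Let $A$ be a positive integer, $B,\lambda\ge1$ and $0\le\theta<1$. There is $K=K(A,B,\lambda,\theta)$ such that for $K\sqrt N\le m\le N/(K\ln N)$ the inequality*
$$\|f_{Am}\|^2\le B\|f\|\sigma_m(f)+\theta\|f\|^2$$
*and its analogue for the OGA fail for some $f$, and $\mathcal D_N$ is not $\lambda$-quasiorthogonal with depth $m$.*

**Corollary 3.** *For any $r,B>0$ there is $K=K(r,B)$ such that for all sufficiently large $N$ one can find $f$ and $n\le K\sqrt N$ with*
$$\sigma_k(f)\le k^{-r}\ \ (k\ge1),\qquad\|f_n\|=\|f^o_n\|\ge Bn^{-r}.$$

We do not claim that the exponent $1/9$ is optimal. We also do not know whether, for prime $N$, the factor $\sqrt{\ln N}$ is needed to force $N$ steps.

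The closest precedent for Theorem 2 that we know is in the theory of matrix rigidity. An element of $\Sigma_m$ generates a circulant matrix that is the sum of a sparse circulant and a circulant of low rank. Following Alman and Williams [AW], Dvir and Liu [DL, Section 3] treated symmetric functions on $\mathbb Z_p^k$ with $p$ fixed. Their argument, applied to a chirp, gives flat elements with $N^{1-c}$ terms on those groups. For cyclic groups, low rank approximations of the Fourier matrix are given in [DL] and, with a power saving in the rank, by Malykhin [Ma, Proposition 3.9]. Those statements do not provide circulant summands, which we need. Our construction is made in a Euclidean space of high dimension and then transferred to $\mathbb Z_N$.

## 2. PROOFS

We identify $\mathbb Z_N$ with the integers in $(-N/2,N/2]$, so that $|x|$ is the cyclic distance to $0$. A *polynomial of degree at most $D$* is a combination of the functions $\mathbf e(kx/N)$ with $|k|\le D$.

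The element in Theorem 1 is the product of a decaying envelope and an oscillating factor. For the envelope we use the classical product construction of rapidly decaying band-limited kernels (see [I]).

**Lemma 2.1.** *Let $1\le w\le\min(\ell,N)$, let $J$ be a positive integer, and put*
$$P:=2^J,\qquad X:=P\ell,\qquad v(t):=(1+|t|/X)^{-P}.$$
*There is a polynomial $u$ of degree at most $2N/w+2(J+1)N/\ell$ such that $|u(x)/v(x)-1|\le Cw/\ell$ on $\mathbb Z_N$.*

*Proof.* For $y\ge1$ consider the Fejér kernel
$$F_y(x):=\Big|\frac1b\sum_{k=0}^{b-1}\mathbf e(kx/N)\Big|^2,\qquad b:=\lceil N/y\rceil.$$
Its degree is at most $N/y$, and its coefficients are nonnegative with sum $1$. Together with $|\sin(\pi x/N)|\ge2|x|/N$ this gives
$$1-2\pi^2x^2/y^2\le F_y(x)\le\min\{1,\ (y/(2|x|))^2\}.\tag{2.1}$$
Put $G:=\prod_{j=0}^J(F_{2^j\ell})^{2^{j+1}}$. If $2^j\ell\le|x|<2^{j+1}\ell$ with $0\le j<J$, then
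$$G(x)\le4^{-2^{j+1}}\le e^{-|x|/\ell}\le v(x).$$
If $|x|\ge X$, then $G(x)\le(2|x|/X)^{-4P}\le v(x)$. If $|x|\le\ell$, then $1/v(x)-1\le e^{|x|/\ell}-1\le2|x|/\ell$. Therefore
$$G(x)\big(1/v(x)-1\big)\le2|x|/\ell,\qquad x\in\mathbb Z_N.\tag{2.2}$$

The nonnegative polynomial $\phi:=F_w^2G$ has the required degree. By (2.1), $\phi(x)\ge1-12\pi^2x^2/w^2$, and so $Z:=\sum_x\phi(x)\ge cw$. Set
$$u(x):=Z^{-1}\sum_y\phi(y)v(x-y).$$
The triangle inequality gives $v(y)\le v(x-y)/v(x)\le1/v(y)$. Hence by (2.2) and (2.1)
$$\Big|\frac{u(x)}{v(x)}-1\Big|\le\frac1Z\sum_y\phi(y)\Big(\frac1{v(y)}-1\Big)\le\frac{2}{Z\ell}\sum_yF_w(y)^2|y|\le\frac{Cw}{\ell}.\qquad\square$$

We will use van der Corput's second derivative estimate [GK, Theorem 2.2]. It says that if a real function $\varphi$ has $|\varphi''|=\mu>0$ on an interval of length at most $\ell$, where $\ell\ge1$, then the sum of $\mathbf e(\varphi(x))$ over the integers of that interval has modulus at most $C(\ell\mu^{1/2}+\mu^{-1/2})$.

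**Lemma 2.2.** *Let $J,q$ be positive integers with $\ell:=N/q\ge J$. There are a function $\psi_0$ on $\mathbb Z_N$ with $|\psi_0|=1$ and a polynomial $\psi$ of degree at most $Jq$ such that $|\psi-\psi_0|\le C/J$ and*
$$\Big|\sum_{x\in I\cap\mathbb Z}\psi_0(x)\mathbf e(tx)\Big|\le C\ell/\sqrt J\tag{2.3}$$
*for all real $t$ and all intervals $I$ of length at most $\ell$.*

*Proof.* Let $\Phi$ be a real $1$-periodic function with $\Phi'(t)=\operatorname{dist}(t,\mathbb Z)-1/4$. Put $\psi_0(x):=\mathbf e(J\Phi(x/\ell))$. This function is $N$-periodic. The interval $I$ splits into at most three pieces on each of which the phase in (2.3) has constant second derivative $\pm J/\ell^2$. So the sum is at most $C(\sqrt J+\ell/\sqrt J)$, and (2.3) follows from $J\le\ell$.

Let $a_k$ be the Fourier coefficients of $\mathbf e(J\Phi)$. For $|k|>J$ the periodic Lipschitz function $h:=J\Phi'-k$ satisfies $|h|\ge3|k|/4$. Integration by parts gives
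$$a_k=\frac1{2\pi i}\int_0^1h'(t)h(t)^{-2}\,\mathbf e(J\Phi(t)-kt)\,dt.$$
On each half of the period $h'=\pm J$ and $h^{-3}$ is monotone. One more integration by parts gives $|a_k|\le CJ|k|^{-3}$. We take $\psi(x):=\sum_{|k|\le J}a_k\mathbf e(kqx/N)$. $\square$

*Proof of Theorem 1.* Let $\epsilon\in(0,1]$ be an absolute constant, to be fixed below. The constants denoted by $C$ and $C_*$ in this proof do not depend on $\epsilon$. Put
$$J:=\Big\lfloor\min\Big\{\frac{\epsilon^2m^2}{900N},\ \log_2N\Big\}\Big\rfloor,\qquad q:=\Big\lceil\epsilon^{-1}\sqrt{N/J}\Big\rceil,\qquad\ell:=\frac Nq,\qquad w:=\frac\ell{\sqrt J}.$$
The hypothesis implies $N\ge C_1^2$. Choosing $C_1$ after $\epsilon$, we may therefore assume that $J$ and $N$ exceed any given constants, and in particular that $J\ge4/\epsilon^2$. Then
$$\ell\ge\tfrac\epsilon2\sqrt{JN}\ge\sqrt N\ge J,\qquad1\le w\le\epsilon\sqrt N.$$

Take $u,v,\psi,\psi_0$ from Lemmas 2.1 and 2.2 and define $f:=u\psi$. Its degree is at most $7Jq$. So it involves at most $14Jq+1\le30\epsilon^{-1}\sqrt{JN}\le m$ sines. Also
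$$|f-v\psi_0|\le\eta v,\qquad\eta:=CJ^{-1/2}\le1/3.\tag{2.4}$$
In particular $f$ has no zeros.

Suppose that $0\le n<\min(N,X)$ and that the first $n$ steps have selected spikes. For both algorithms the residual $f_n$ is then the restriction of $f$ to the complement of a set $Q$ of $n$ points where $|f|$ is largest. We show that the next selection is again a spike.

Let $y:=\min\{|x|:x\notin Q\}$, so that $y\le n\le X$. By (2.4),
$$\|f_n\|_\infty\ge\tfrac23v(y).\tag{2.5}$$
If $x\in Q$ and $|x|\ge y$, then $(1+\eta)v(x)\ge(1-\eta)v(y)$. Bernoulli's inequality gives
$$1+P\,\frac{|x|-y}{X+y}\le\frac{v(y)}{v(x)}\le1+3\eta.$$
Thus $|x|-y\le6\eta\ell\le Cw$. So the complement of $Q$ is obtained from $\{|x|\ge y\}$ by deleting at most $Cw$ points, and at each of them $|f|\le2v(y)$.

Next,
$$\sum_{i\ge0}v(y+i\ell)\le v(y)+\frac1\ell\int_y^\infty v(t)\,dt=v(y)\Big(1+\frac{X+y}{\ell(P-1)}\Big)\le5v(y).\tag{2.6}$$
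Split $\{|x|\ge y\}$ into the blocks $y+i\ell\le|x|<y+(i+1)\ell$, treating $x\ge0$ and $x<0$ separately. The function $v$ is monotone on each block. Summation by parts, (2.3) and (2.6) give, for every $k$,
$$\Big|\sum_{|x|\ge y}v(x)\psi_0(x)\mathbf e(-kx/N)\Big|\le Cwv(y).$$
By (2.4) and (2.6),
$$\sum_{|x|\ge y}|f(x)-v(x)\psi_0(x)|\le C\eta\ell v(y)\le Cwv(y).$$
Adding the contribution of the deleted points, we obtain
$$\|\widehat{f_n}\|_\infty\le C_*N^{-1/2}wv(y)\le C_*\epsilon v(y).$$
Fix $\epsilon:=\min\{1,1/(2C_*)\}$. Comparison with (2.5) shows that step $n+1$ selects a spike.

It remains to estimate $X=2^J\ell\ge2^J\sqrt N$. If $J=\lfloor\log_2N\rfloor$, then $X\ge N$. Otherwise $J\ge\epsilon^2m^2/(1800N)$. This proves Theorem 1. $\square$

Corollary 1 follows on taking $C$ with $c_1C^2\ge1$ and $C\sqrt{\ln2}\ge C_1$.

We turn to Theorem 2. For a positive integer $\nu$ put
$$\kappa:=15\nu,\qquad R:=\sqrt{\kappa/\pi},\qquad\mathbb B:=\{x\in\mathbb R^{4\nu}:|x|\le R\},\qquad a:=15e/2.$$
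On $\mathbb R^{4\nu}$ we use the transform $\hat g(\xi)=\int g(x)\mathbf e(-x\cdot\xi)\,dx$. No constant below depends on $\nu$.

The next lemma is the main step. It produces a Fourier eigenfunction by integrating Gaussians along a contour, a device familiar from Viazovska's work [V].

**Lemma 2.3.** *There is a continuous radial function $\alpha$ supported in $\mathbb B$ such that $\varphi:=\alpha-\hat\alpha$ satisfies*
$$|\varphi|\le1,\qquad|\varphi(x)|\le C\,16^\nu\big(|x|^2/R^2-1\big)^{-5\nu/2}\quad(|x|>R),\tag{2.7}$$
$$\int|\varphi|^2\ge c\,(1.4a)^{2\nu}.\tag{2.8}$$

*Proof.* Define
$$W(z):=e^{\kappa(z+1/z)}\frac{z^{5\nu-1}}{(1+z)^{8\nu}},\qquad\alpha_0(x):=\frac1{2\pi i}\int_{1-i\infty}^{1+i\infty}W(z)e^{-\pi z|x|^2}\,dz.$$
For $\operatorname{Re}z\ge0$ the rational factor in $W$ has modulus at most $\min\{|z|^{5\nu-1},|z|^{-3\nu-1}\}$. So $\alpha_0$ is continuous. If $\pi|x|^2\ge\kappa$, we close the contour to the right and find $\alpha_0(x)=0$.

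The transform of $e^{-\pi z|x|^2}$ is $z^{-2\nu}e^{-\pi|\xi|^2/z}$, and $W(1/z)z^{2\nu-2}=W(z)$. Fubini's theorem and the substitution $z\mapsto1/z$ give
$$\hat\alpha_0(x)=\frac1{2\pi i}\oint_{|z-1/2|=1/2}W(z)e^{-\pi z|x|^2}\,dz,$$
with counterclockwise orientation. In the part of the strip $0\le\operatorname{Re}z\le1$ outside this circle we have $\operatorname{Re}(1/z)\le1$. There the integrand tends to zero at the origin and is $O(|z|^{-3\nu-1})$ at infinity. By Cauchy's theorem, $\alpha_0-\hat\alpha_0$ equals the integral along the imaginary axis. That is,
$$\alpha_0(x)-\hat\alpha_0(x)=F(\pi|x|^2),\qquad F(u):=\frac1{2\pi}\int_{\mathbb R}W(it)e^{-itu}\,dt.$$

Since $|W(it)|=|t|^{5\nu-1}(1+t^2)^{-4\nu}$, we have, with $\mathrm B$ denoting the beta function,
$$|F|\le I:=\frac1{2\pi}\mathrm B\Big(\frac{5\nu}2,\frac{3\nu}2\Big),\qquad E:=\int_{\mathbb R}|F|^2=\frac1{2\pi}\mathrm B\Big(5\nu-\frac12,3\nu+\frac12\Big).$$
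Let $\omega:=(5/8)^{5/2}(3/8)^{3/2}>1/16$. By Stirling's formula, $I\asymp\nu^{-1/2}\omega^\nu$ and $E\asymp\nu^{-1/2}\omega^{2\nu}$. Hence
$$I\ge c\,16^{-\nu},\qquad E/I^2\ge c\,\nu^{1/2}.\tag{2.9}$$
We set $\alpha:=\alpha_0/I$. Then $|\varphi|\le1$.

Let $u>\kappa$ and $\rho:=(u/\kappa-1)^{-1/2}$. The factor $e^{\kappa/z-(u-\kappa)z}$ has modulus at most $1$ when $\operatorname{Re}z\ge0$ and $|z|\ge\rho$. So in the integral for $F(u)$ the two rays $|t|\ge\rho$ can be replaced by the right half of the circle $|z|=\rho$. This gives
$$|F(u)|\le\frac{2\rho+\pi\rho}{2\pi}\,\rho^{5\nu-1}\le\rho^{5\nu}.$$
Together with (2.9) this proves (2.7).

To prove (2.8) we compute the mean $\bar u$ of the probability measure $E^{-1}|F(u)|^2du$ on $\mathbb R$. The function $t\mapsto W(it)$ and its derivative belong to $L_2$. For $t\ne0$ the derivative of its argument is $\kappa(1+t^{-2})-8\nu/(1+t^2)$. By Plancherel's theorem and the recurrence for the beta function,
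$$\bar u=\frac1{2\pi E}\int_{\mathbb R}\Big(\kappa(1+t^{-2})-\frac{8\nu}{1+t^2}\Big)|W(it)|^2dt=15\nu\,\frac{8\nu-1}{5\nu-3/2}-3\nu-\frac12\ge21\nu.$$
Thus the mean is at least $1.4\kappa$, while $\mathbb B$ corresponds to $u\le\kappa$. Polar coordinates and Jensen's inequality for the convex function $u_+^{2\nu-1}$ give
$$\int|\varphi|^2=\frac1{I^2}\int_0^\infty|F(u)|^2\frac{u^{2\nu-1}}{(2\nu-1)!}\,du\ge\frac E{I^2}\,\frac{(21\nu)^{2\nu-1}}{(2\nu-1)!}\ge c\Big(\frac{21e}2\Big)^{2\nu}.$$
The last step uses (2.9) and Stirling's formula. Since $21e/2=1.4a$, this is (2.8). $\square$

Call a set in $\mathbb R^{4\nu}$ *separated* if its distinct points are at distance at least $12R$. We write $\Lambda^*$ for the dual of a lattice $\Lambda$.

**Lemma 2.4.** *If $Y$ is separated, then $\sum_{y\in Y}|\varphi(y)|\le C$. If a lattice $\Lambda$ has covolume $N^{-1/2}$ and $\Lambda^*$ is separated, then every translate of $\Lambda$ has at most $2a^{2\nu}\sqrt N$ points in $\mathbb B$.*

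*Proof.* At most one point of $Y$ has $|y|<6R$. By comparison of volumes, at most $(3\cdot2^j)^{4\nu}$ points have $2^j\le|y|/(6R)<2^{j+1}$, where $j\ge0$. Therefore
$$\sum_{y\in Y,\ |y|\ge6R}\big(|y|^2/R^2-1\big)^{-5\nu/2}\le\sum_{j\ge0}(3\cdot2^j)^{4\nu}(35\cdot4^j)^{-5\nu/2}\le2\cdot16^{-\nu}.\tag{2.10}$$
The first claim follows from (2.7).

For $|y|\ge6R$ the function $e^{-15\pi|y|^2/2}$ is smaller than the summand on the left of (2.10). So its sum over $\Lambda^*$ is at most $2$. By the Poisson formula, the number of points of $x+\Lambda$ in $\mathbb B$ is at most
$$e^{2\nu}\sum_{y\in\Lambda}e^{-2\pi|x+y|^2/15}\le e^{2\nu}(15/2)^{2\nu}\sqrt N\sum_{\mu\in\Lambda^*}e^{-15\pi|\mu|^2/2}\le2a^{2\nu}\sqrt N.\qquad\square$$

We need the following consequence of the Conway–Thompson theorem [MH, Chapter II, Theorem 9.5]. In every $\mathbb R^k$ there is a lattice $\Gamma=\Gamma^*$ whose nonzero vectors have length at least $c\sqrt k$.

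**Lemma 2.5.** *There is an absolute constant $C_0>1$ such that for $N\ge C_0^\nu$ one can find a lattice $\Lambda\subset\mathbb R^{4\nu}$ of covolume $N^{-1/2}$ and a surjective homomorphism $h:\Lambda\to\mathbb Z_N$ for which $\Lambda^*$ and $\Lambda_0:=\ker h$ are separated.*

*Proof.* Take $\Gamma=\Gamma^*$ with nonzero vectors of length at least $c_0R$, where $c_0\in(0,1]$ is absolute. Put $t:=N^{1/(8\nu)}$ and $\Lambda:=t^{-1}\Gamma$. The covolume of $\Lambda$ is $N^{-1/2}$, and $\Lambda^*=t\Gamma$ is separated if $C_0$ is large.

Choose the values of $h$ on a basis of $\Lambda$ independently and uniformly. The probability that $h$ is not surjective is at most $\sum_{p\text{ prime}}p^{-4}<1/10$.

By comparison of volumes, $\Lambda$ has at most $(25/c_0)^{4\nu}\sqrt N$ nonzero vectors of length less than $12R$. Each of them is $b$ times a primitive vector, where $1\le b\le12t/c_0\le12N^{1/8}/c_0$. The image of a primitive vector is uniform in $\mathbb Z_N$. So each of these short vectors lies in $\ker h$ with probability $\gcd(b,N)/N\le b/N$. Hence the probability that $\ker h$ is not separated is at most $(25/c_0)^{4\nu+1}N^{-3/8}$. This is less than $1/2$ if $C_0$ is large. $\square$

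We now pass to $\mathbb Z_N$ by sampling and periodization. This is a form of the Zak transform; its one-dimensional version produces the discrete Gaussian in [BLM].

**Proposition 2.1.** *If $N\ge C_0^\nu$, there is a combination $s$ of at most $4a^{2\nu}\sqrt N$ elements of $\mathcal D_N$ with*
$$d(s)\le C,\qquad\|s\|^2\ge c\,(1.4a)^{2\nu}\sqrt N.$$

*Proof.* Take $\Lambda$ and $h$ from Lemma 2.5. For each $k\in\mathbb Z_N$ choose $\mu_k\in\Lambda_0^*$ such that $\mathbf e(kh(y)/N)=\mathbf e(\mu_k\cdot y)$ for all $y\in\Lambda$. The cosets $\mu_k+\Lambda^*$ are disjoint subsets of $\Lambda_0^*$. The lattice $\Lambda_0^*$ also has covolume $N^{-1/2}$, and its dual is separated.

For $x,\xi\in\mathbb R^{4\nu}$ and $g\in\{\alpha,\hat\alpha,\varphi\}$ define
$$Tg(j):=\sum_{y\in\Lambda,\ h(y)=j}g(x+y)\mathbf e(-\xi\cdot y),\qquad j\in\mathbb Z_N.$$
These three functions are continuous and, by (2.7), decay like $|y|^{-5\nu}$ in dimension $4\nu$. Their transforms are $\hat\alpha$, $\alpha$ and $-\varphi$. So the Poisson formula applies, and it gives
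$$\widehat{Tg}(k)=\sum_{\mu\in\mu_k+\Lambda^*}\hat g(\xi+\mu)\,\mathbf e(x\cdot(\xi+\mu)).\tag{2.11}$$

Let $s:=T\varphi=T\alpha-T\hat\alpha$. By Lemma 2.4 applied to $\Lambda$, the vector $T\alpha$ is a combination of at most $2a^{2\nu}\sqrt N$ spikes. By (2.11) and Lemma 2.4 applied to $\Lambda_0^*$, the vector $T\hat\alpha$ is a combination of at most as many sines. Each of $|s(j)|$ and $|\hat s(k)|$ is bounded by a sum of $|\varphi|$ over a separated set. Hence $d(s)\le C$.

It remains to choose $x$ and $\xi$. The mean of $\|s\|^2$ over $\xi\in\mathbb R^{4\nu}/\Lambda^*$ is $\sum_{y\in\Lambda}|\varphi(x+y)|^2$. The mean of this sum over $x\in\mathbb R^{4\nu}/\Lambda$ is $\sqrt N\int|\varphi|^2$. By (2.8), some pair $x,\xi$ gives the required norm. $\square$

*Proof of Theorem 2.* By homogeneity it is enough to estimate $\|s\|^2/d(s)^2$. Put $\beta:=\min\{1/4,\ 2\ln a/\ln C_0\}$ and $K:=m/\sqrt N$.

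Let first $K\le N^\beta$. If $K<4a^2$, take the indicator function of $\lfloor\sqrt N\rfloor$ points. It has $d(s)=1$ and $\|s\|^2\ge\sqrt N/2$. Otherwise let $\nu\ge1$ be the largest integer with $4a^{2\nu}\le K$. Then $C_0^\nu\le N$, and Proposition 2.1 applies. Since $1.4^9>20.6>a$, it gives $s\in\Sigma_m$ with
$$\|s\|^2/d(s)^2\ge c\,(a^{2\nu})^{10/9}\sqrt N\ge c\,K^{10/9}\sqrt N=c\,L(m,N).$$

Let now $K>N^\beta$. For bounded $N$ a single spike suffices, so we assume that $N$ is large. Put $m_0:=\lfloor N^{1/2+\beta}\rfloor$. By the first case there is $s_0\in\Sigma_{m_0}$ with $d(s_0)=1$ and $L_0:=\|s_0\|^2\ge cm_0N^{\beta/9}$. Note that $1\le L_0\le N$. Let
$$b:=\big\lfloor\min\{m/m_0,\ N\ln N/L_0\}\big\rfloor\ge1.$$
Let $s$ be the sum of $b$ independent copies of $\pm\mathbf e(kx/N)s_0(x-j)$, where the sign and $j,k\in\mathbb Z_N$ are independent and uniform. Then $s\in\Sigma_m$ and $\mathbb E\|s\|^2=bL_0$.

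For $g\in\mathcal D_N$ the number $\langle s,g\rangle$ is a sum of independent centered variables of modulus at most $1$. Their total variance is $bL_0/N\le\ln N$. Bernstein's inequality for the real and imaginary parts and a union bound give
$$\mathbb P\big(d(s)>20\ln N\big)\le8N^{-10}.$$
Since always $\|s\|^2\le b^2L_0$ and $b\le N^2$, this event contributes at most $bL_0/2$ to $\mathbb E\|s\|^2$. So some outcome has $d(s)\le20\ln N$ and $\|s\|^2\ge bL_0/2$. For that outcome
$$\frac{\|s\|^2}{d(s)^2}\ge c\min\Big\{\frac{mN^{\beta/9}}{\ln^2N},\ \frac N{\ln N}\Big\}\ge c\,L(m,N).\qquad\square$$

We finally apply Theorem 2 to the algorithms. For the PGA a small value of $d(f)$ is enough.

**Lemma 2.6.** *For every $f$ and $n$ we have $\|f_n\|^2\ge\|f\|^2-4n\,d(f)^2$.*

*Proof.* Write $f-f_n=\sum_{j\le n}b_jg_j$ with $b_j=\langle f_{j-1},g_j\rangle$. Then $\Delta:=\|f\|^2-\|f_n\|^2=\sum_{j\le n}|b_j|^2$. Also
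$$\Delta\le2\operatorname{Re}\langle f,f-f_n\rangle\le2d(f)\sum_{j\le n}|b_j|\le2d(f)\sqrt{n\Delta}.\qquad\square$$

This argument does not apply to the OGA, whose coefficients may be large. We control its selections by a perturbation instead. We use the Rudin–Shapiro signs $\omega_j=\pm1$, which satisfy $|\sum_{j=1}^l\omega_j\mathbf e(jt)|\le5\sqrt l$ for all $l\ge1$ and all real $t$ (see [R]).

**Lemma 2.7.** *Let $d(s)=1$ and $1\le n\le10^{-4}\|s\|^2$. There is $f$ such that $f-s$ is a combination of at most $3n$ spikes and*
$$\|f-s\|\le6\sqrt n,\qquad f_n=f^o_n,\qquad\|f-f_n\|\le4\sqrt n.$$

*Proof.* Since $\|s\|^2\le N$, we have $n\le10^{-4}N$. Let $\chi:=n^{-1}\mathbf 1_{[0,n-1]}*\mathbf 1_{[1-n,n]}$. Then $0\le\chi\le1$, $\chi=1$ on $[1,n]$, $\sum\chi=2n$, and $\chi$ is supported on fewer than $3n$ points. By the Cauchy–Schwarz inequality and Parseval's identity, $\chi(x)=\sum_ka_k\mathbf e(kx/N)$ with $\sum|a_k|\le\sqrt2$. Hence $s':=(1-\chi)s$ vanishes on $[1,n]$ and
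$$\|s'\|_\infty\le1,\qquad\|\widehat{s'}\|_\infty\le1+\sqrt2,\qquad\|s-s'\|\le\sqrt{2n}.$$

Choose $4\ge b_1>\dots>b_n\ge3$ and put $f:=s'+\sum_{j=1}^nb_j\omega_j\delta_j$. For $0\le l<n$, summation by parts gives
$$\Big|\sum_{j=l+1}^nb_j\omega_j\mathbf e(jt)\Big|\le40\sqrt n\le\tfrac12\sqrt N.$$
So the inner products of $s'+\sum_{j>l}b_j\omega_j\delta_j$ with the sines are at most $3/2+\sqrt2<3$ in modulus. For this element $\delta_{l+1}$ is the only possible selection. Thus both algorithms select $\delta_1,\dots,\delta_n$, and $f_n=f^o_n=s'$. The stated estimates follow. $\square$

*Proof of Theorem 3.* Take $s$ from Theorem 2, so that $\sqrt n\le0.01\varepsilon\|s\|$. The element $f$ of Lemma 2.7 has $\|f\|\ge0.94\|s\|$. Hence
$$\sigma_m(f)\le6\sqrt n\le\varepsilon\|f\|,\qquad\|f-f_n\|\le4\sqrt n\le\varepsilon\|f\|.$$
This proves the first claim. The second follows from Lemma 2.6 applied to $s$. $\square$

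*Proof of Corollary 2.* For large $K$ the assumed range of $m$ forces $N\ge K^2$, and therefore $L(m,N)\ge K^{\beta/5}m$. Choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)^2>B\varepsilon+\theta$. If $K$ is large, Theorem 3 applies with $n=Am$ and contradicts both inequalities. Next, $\lambda$-quasiorthogonality with depth $m$ implies $\|s\|^2\le\lambda m\,d(s)^2$ for all $s\in\Sigma_m$. This contradicts Theorem 2 once $c_2K^{\beta/5}>\lambda$. $\square$

*Proof of Corollary 3.* Fix an integer $b$ with $b^{2r}\ge10^4$ and $b^r\ge12\cdot4^rB$. By Theorem 2, for large $N$ there are $m\le C(r,b)\sqrt N$ and $s\in\Sigma_m$ with $d(s)=1$ and $\|s\|^2\ge b^{2r+1}m$. Apply Lemma 2.7 with $n:=bm$, and put $\tau:=m^{-r}/\|s\|$. Then
$$\sigma_k(\tau f)\le\begin{cases}\tau\|f\|\le2m^{-r},&k<m,\\ 6\tau\sqrt n\le6n^{-r},&m\le k<4n,\\ 0,&k\ge4n.\end{cases}$$
So $\sigma_k(\tau f)\le6\cdot4^rk^{-r}$ for all $k\ge1$. On the other hand,
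$$\tau\|f_n\|=\tau\|f^o_n\|\ge\tau\big(\|s\|-10\sqrt n\big)\ge\tfrac12m^{-r}=\tfrac12b^rn^{-r}.$$
The element $\tau f/(6\cdot4^r)$ has the required properties. $\square$
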